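\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{Necessary and Sufficient Conditions for Model-Free Conformal Inference by Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the sets of permutations for which conformal inference, or the underlying randomization test, is valid for every conformity score. For data with arbitrary dependence, the worst-case loss of coverage lies between $cD$ and $2\sqrt D$, where $D$ measures how far averaging over the permutations is from a conditional expectation. For exchangeable data it lies between $cd$ and $2d^{2/3}$, where $d$ is the spectral distance to the nearest subgroup, and both of these exponents are sharp. The constant $c$ is universal. This is a quantitative converse to Hoeffding's theorem on randomization tests. For time series it implies that a valid scheme which keeps most neighboring observations together must be a block scheme.
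\end{abstract}

\section{Introduction}

Consider a time series $Z_t=(X_t,Y_t)$, $1\le t\le T$, whose last $T_1$ responses are to be predicted. \citet{cwz}, henceforth CWZ, fill in candidate responses and compare the conformity score of the completed series with the scores of its rearrangements under a set $\Pi$ of permutations. Their method rests on three choices. The set $\Pi$ is a group, which gives exact coverage for every score when the data are exchangeable. The permutations move blocks, which preserves serial dependence. When exchangeability fails, the score is required to be close to an oracle score. CWZ also remark that their sufficient condition for model-free validity is the weakest known to them.

The purpose of this paper is to find the weakest condition, and so to determine how much of this design is forced. The question has practical content, because many natural rearrangements of a time series do not form a group. One may wish to discard small shifts, to use few shifts because each requires refitting a model, or to let block boundaries move. One might hope that such schemes lose only a vanishing amount of coverage as $T$ grows. We decide when they do, for every $\Pi$ and every law of the data without ties.

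We show that a scheme is approximately valid for all scores if and only if averaging over it is approximately a conditional expectation. For large $\Pi$, validity at a single level, say $10\%$, already forces this. For exchangeable data the condition says that $\Pi$ is spectrally close to a subgroup, and we find the optimal exponents that relate this distance to the loss of coverage. If $\Pi$ also breaks few links between neighboring observations, the subgroup can only move and rotate fixed blocks. Finally, for a Gaussian autoregression no nontrivial scheme is valid for all scores, even asymptotically, so some condition on the score is unavoidable.

Our work belongs to the literature on randomization inference and conformal prediction \citep{vovk}. That a group is sufficient goes back to \citet{hoeffding}. The importance of the group structure has been stressed often and supported by counterexamples \citep{southworth,hemerik,ramdas}, but we know of no general proof of necessity and no earlier characterization of approximate validity. \citet{hemerik} and \citet{ramdas} restore validity for arbitrary sets by inserting an extra random permutation into the $p$-value. Our results identify when the original $p$-value needs such a repair. \citet{br} give upper bounds on the size of Monte Carlo tests without joint exchangeability. Known converses address other questions: \citet{dutz} ask which null hypotheses admit an invariance group, and universality theorems represent a given valid prediction set through the full symmetric group and \emph{some} score \citep{vovk,tbr}. For dependent data, recent work gives sufficient conditions for particular methods \citep{bcrt,oliveira,bp,jiang}.

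The proofs use several ideas from outside statistics. It is classical that idempotent Markov operators are conditional expectations \citep{douglas} and that idempotent probability measures are uniform on subgroups \citep{kawada}. We need stable versions of both facts, with linear and dimension-free error. For the first we follow the strategy of \citet{kun}, who decomposes a graph by repeatedly improving and removing a poorly expanding set. His theorem is qualitative and assumes bounded degree. For the second we use the application of Grothendieck's inequality to Cayley graphs by \citet{conlon} and a gap argument in the spirit of \citet{fournier}. The link between these statements and coverage comes from two exact identities for the moments of the $p$-value.

Section \ref{sec:setup} gives the setup and three examples, Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

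\section{Conformal Inference With an Arbitrary Set of Permutations}\label{sec:setup}

\subsection{The Loss of Coverage}

Let $Z=(Z_1,\dots,Z_T)$ take values in a Euclidean space and have law $P$. Our only standing assumption is that $Z_1,\dots,Z_T$ are almost surely distinct. Let $G$ be the group of all permutations of $\{1,\dots,T\}$, with identity $\mathbb I$. Write $Z^\pi=(Z_{\pi(t)})_{t=1}^T$, so that $(Z^\sigma)^\pi=Z^{\sigma\pi}$. A \emph{scheme} is a set $\Pi\subset G$ with $\mathbb I\in\Pi$ and $n=|\Pi|\ge2$. A \emph{score} is any measurable real function $S$ of the series. The randomization $p$-value is
\[
\hat p=R/n,\qquad R=\sum_{\pi\in\Pi}\one\{S(Z^\pi)\ge S(Z)\}.
\]
The prediction set $\mathcal C_{1-\alpha}$ collects the candidate responses whose $p$-value exceeds $\alpha$. It therefore misses the true responses exactly when $\hat p\le\alpha$. Define the worst-case loss of coverage by
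\[
\Delta_\alpha(\Pi,P)=\sup_S P(\hat p\le\alpha)-\alpha,\qquad
\Delta(\Pi,P)=\sup_{0<\alpha<1}\Delta_\alpha(\Pi,P).
\]
These quantities are the same for all exchangeable $P$ (Appendix \ref{app:prelim}), and in that case we write $\Delta_\alpha(\Pi)$ and $\Delta(\Pi)$. Throughout, $c$ and $C$ are positive universal constants.

\subsection{Measuring the Defect of $\Pi$}

Let $Kf(z)=n^{-1}\sum_{\pi\in\Pi}f(z^\pi)$. The \emph{distance from conditioning} is
\[
D(\Pi,P)=\inf_V\ \sup_{|f|\le1}E\big|Kf(Z)-E[f(Z)\mid V]\big|,
\]
where $V=V(Z)$ ranges over statistics that determine the unordered sample. If $\Pi$ is a group that leaves $P$ invariant, the choice $V=\{Z^\pi:\pi\in\Pi\}$ gives $D=0$. A conditional expectation has residuals that are orthogonal to its fitted values. This suggests a second quantity, which involves no search over $V$:
\[
\varepsilon(\Pi,P)=\sup_{|f|,|g|\le1}\big|E\big[(Kf(Z)-f(Z))\,Kg(Z)\big]\big|.
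\]

For exchangeable data we use algebraic counterparts. For $A\subset G$, let $K_A$ act on $\mathbb R^G$ by $K_Af(x)=|A|^{-1}\sum_{\pi\in A}f(x\pi)$. With $\|\cdot\|$ the spectral norm, set
\[
d(\Pi)=\min_{H\text{ subgroup of }G}\|K_\Pi-K_H\|,\qquad
\kappa(\Pi)=\|K_\Pi^*K_\Pi-K_\Pi\|.
\]
If $H$ attains the minimum, then
\begin{equation}\label{eq:inside}
|\Pi\setminus H|/n=\langle \one_H,(K_H-K_\Pi)\one_H\rangle/|H|\le d(\Pi).
\end{equation}
Thus a small $d$ means that almost all of $\Pi$ lies in a subgroup and is spread over it pseudorandomly. The set $\Pi$ may still be a very small part of that subgroup.

\subsection{Examples}

\paragraph{Example 1: Minimum shifts.} Take all cyclic shifts except those by $\pm1,\dots,\pm L$, where $1\le L\le T/8$. This avoids copies that are strongly correlated with the observed series.

\paragraph{Example 2: Few shifts.} Let $T=q^2+q+1$ with $q$ a prime power. There is a set of $n=q+1$ residues modulo $T$, containing $0$, in which every nonzero residue occurs exactly once as a difference \citep{singer}. Take the shifts by these residues. This deterministic scheme needs about $\sqrt T$ model fits instead of $T$.

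\paragraph{Example 3: Moving block boundaries.} Let $T=Jb$ with $J\ge3$ and $b$ even. Apply any cyclic shift, cut the result into $J$ blocks of length $b$, and arrange the blocks in any order. The overlapping scheme of CWZ allows only cyclic arrangements in the last step, and so reduces to the group of shifts.

\section{Theory: Necessary and Sufficient Conditions for Validity}\label{sec:theory}

\subsection{Exact Validity}

We begin with the exact statement, whose proof is elementary. It concerns levels that $\hat p$ can attain, since at other levels rounding makes the method conservative.

\begin{theorem}[Exact Validity Requires a Group]\label{thm:exact}
Let $\alpha\in(0,1)$ with $\alpha n$ an integer. Then $\Delta_\alpha(\Pi)\le0$ if and only if $\Pi$ is a group.
\end{theorem}

At such levels, therefore, the quantile conditions in Theorem 1 of CWZ hold for all scores only when $\Pi$ is a group, and no other condition can admit further schemes. This says nothing about the size of the loss, which is our main subject.

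\subsection{Approximate Validity}

The first main result assumes neither exchangeability, stationarity nor mixing.

\begin{theorem}[Validity Is Equivalent to Conditioning]\label{thm:general}
For every $T$, $\Pi$ and $P$,
\[
c\,D(\Pi,P)\le\frac{\varepsilon(\Pi,P)}{100}\le\Delta(\Pi,P)\le2\sqrt{D(\Pi,P)}.
\]
Moreover, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:level}
\Delta_\alpha(\Pi,P)\ge\frac{\min(\alpha,1-\alpha)}4\,\Delta(\Pi,P)-\frac4{\sqrt n}.
\end{equation}
\end{theorem}

Fix any $\alpha$ and consider a sequence of problems with $n\to\infty$. By the theorem, $\mathcal C_{1-\alpha}$ has asymptotic coverage at least $1-\alpha$ uniformly over scores if and only if $D\to0$. For exchangeable data we can say what is being conditioned on.

\begin{theorem}[Quantitative Converse to Hoeffding's Theorem]\label{thm:group}
For every $T$ and $\Pi$,
\[
c\,d(\Pi)\le\frac{\kappa(\Pi)}{200}\le\Delta(\Pi)\le2\,d(\Pi)^{2/3}.
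\]
Neither exponent of $d(\Pi)$ can be improved.
\end{theorem}

The upper bound certifies schemes that are far from closed under composition. The lower bound reduces a proof of invalidity to finding one function $f$ for which $\|K_\Pi f\|^2$ and $\langle f,K_\Pi f\rangle$ differ. The examples illustrate both uses, and the first two establish sharpness.

\begin{prop}[The Three Examples]\label{prop:ex}
\leavevmode
\begin{enumerate}
\item In Example 1, $d(\Pi)\ge L/T$ and $cL/T\le\Delta(\Pi)\le2L/T$.
\item In Example 2, $d(\Pi)\le n^{-1/2}$, and $n^{-1/3}/20\le\Delta(\Pi)\le2n^{-1/3}$ for all large $q$.
\item In Example 3, $\kappa(\Pi)\ge1/8$. Hence $\Delta(\Pi)\ge c$, whatever the number and length of the blocks.
\end{enumerate}
\end{prop}

The bounds in Theorem \ref{thm:group} hold with the same proof when $G$ is any finite group acting freely and leaving $P$ invariant, such as a group of sign changes. The proof of Theorem \ref{thm:general} uses no algebra. It applies to any resampling rule on a finite sample space that assigns to each data set $n$ distinct, equally weighted copies, including the data set itself.

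\subsection{Consequences for Time Series and Blocking Permutations}

Let $\cL=\{(t,t+1):t<T\}$ be the set of links in the time order, and let permutations act on pairs coordinatewise. The number of breaks in $Z^\pi$ is $|\pi\cL\setminus\cL|$. Write $\bar b(A)$ for its average over $\pi\in A$. A scheme preserves short-range dependence when $\bar b(\Pi)$ is small relative to $T$.

A \emph{block structure} is a set $\cL'$ of ordered pairs of distinct indices in which every index has at most one successor and at most one predecessor. It splits the indices into paths and cycles. Its symmetries, the $\pi$ with $\pi\cL'=\cL'$, can only rearrange whole paths of equal length, and rearrange and rotate cycles of equal length. Adding the link $(T,1)$ to $\cL$ gives the cyclic shifts. Deleting $J-1$ equally spaced links gives the rearrangements of $J$ fixed blocks.

\begin{theorem}[Valid Schemes With Few Breaks Are Block Schemes]\label{thm:block}
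Suppose that $d=d(\Pi)<1/4$, which holds whenever $\Delta(\Pi)$ is below a universal constant. Then there is a block structure $\cL'$ with
\[
|\cL\triangle\cL'|\le\frac{2\,\bar b(\Pi)}{1-4d}
\]
whose symmetries include a nearest subgroup to $\Pi$. In particular, they include all but a fraction $d\le C\Delta(\Pi)$ of $\Pi$.
\end{theorem}

The bound does not involve $T$. If a scheme is nearly valid for i.i.d.\ data and makes $k$ breaks on average, then changing $O(k)$ links produces a single block structure that nearly all its permutations respect.

It remains to ask whether a better scheme would make the restriction on the score, Condition (A) of CWZ, unnecessary for dependent data. Some restriction is needed even in the simplest model.

\begin{prop}[Scores Must Be Restricted]\label{prop:ar}
Let $P$ be the law of a stationary, centered Gaussian AR(1) series with coefficient $\rho$, where $0<|\rho|<1$. There is $c_\rho>0$ such that $\Delta(\Pi,P)\ge c_\rho$ for every $T$ and every scheme with $n\ge3$.
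\end{prop}

\section{Conclusion}\label{sec:concl}

Conformal inference by permutations is valid for all scores precisely when averaging over the permutations approximates conditioning. Under exchangeability this means averaging over a subgroup, and if serial dependence is to be preserved, the subgroup acts on blocks. These are worst-case statements, and a particular score can be valid under a scheme that fails them. We have not optimized the constants, and we do not know whether the square root in Theorem \ref{thm:general} is optimal for permutation schemes.

\appendix

\section{Preliminaries}\label{app:prelim}

Write $Z=z^x$, where $z$ is the lexicographically sorted sample and $x\in G$. Given $z$, the data are described by the point $x$ of the finite set $\Omega=G$. Its copies form the list $N(x)=x\Pi$, which has $n$ distinct points and contains $x$.

For each $z$, a score induces a weak order on $\Omega$ and a statistic $V$ induces a partition of $\Omega$. The suprema in $D$ and $\varepsilon$ are attained at functions with values $\pm1$. There are finitely many such objects, so optimal ones can be chosen measurably in $z$. Hence each of $\Delta_\alpha$, $D$ and $\varepsilon$ is the expectation of the same quantity computed for the conditional law of $x$ given $z$. Under exchangeability that law is uniform. We may also draw the order on $\Omega$ at random, independently of $x$ given $z$, since a random order cannot do better than the best fixed one.

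If $S$ has no ties on $\Omega$, replacing $S$ by $-S$ replaces $R$ by $n+1-R$. Applying the definition of $\Delta$ to both scores gives
\begin{equation}\label{eq:twosided}
|P(R\le r)-r/n|\le\Delta,\qquad 1\le r\le n.
\end{equation}
Summation by parts then gives, for nondecreasing $\psi$,
\begin{equation}\label{eq:psi}
\Big|E\psi(R)-\frac1n\sum_{r=1}^n\psi(r)\Big|\le\Delta\,(\psi(n)-\psi(1)).
\end{equation}

\section{Proof of Theorem \ref{thm:exact}}

Let $k=\alpha n$. If $\Pi$ is a group, each coset $x\Pi$ has at most $k$ points with $R\le k$, which proves sufficiency.

Conversely, let $\Delta_\alpha\le0$. A uniformly random strict order on $G$ has rejection probability $k/n$. No strict order exceeds this value, so all of them reject the same number of points. Take $x\ne y$ and $A\subset G\setminus\{x,y\}$. Rank $A$ highest, then $x$, then $y$, then the remaining points. Interchanging $x$ and $y$ affects only $R(x)$ and $R(y)$. Since the number of rejections is unchanged,
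\[
\one\{y\in N(x),\ |N(x)\cap A|=k-1\}=\one\{x\in N(y),\ |N(y)\cap A|=k-1\}.
\]
Suppose that $y\in N(x)$, and choose $A\subset N(x)\setminus\{x,y\}$ of size $k-1\le n-2$. Both sides then equal one. If there were a point in $N(y)\setminus N(x)$, adding it to $A$ would change the right side but not the left. Hence $N(y)=N(x)$. Taking $x=\mathbb I$ gives $\pi\Pi=\Pi$ for all $\pi\in\Pi$, so $\Pi$ is a group.

\section{Proof of Theorem \ref{thm:general}}

We use the following lemma, which is proved in Appendix \ref{app:lemma}.

\begin{lem}\label{lem:partition}
Let $P$ be a probability and $K$ a Markov kernel on a finite set. Suppose that $|E[(Kf-f)Kg]|\le\varepsilon$ for all $|f|,|g|\le1$. Then there is a partition $\mathcal F$ such that $E|Kf-E[f\mid\mathcal F]|\le C\varepsilon$ for all $|f|\le1$.
\end{lem}

Applying the lemma for each $z$ and averaging gives $D\le C\varepsilon$. The other three inequalities are proved in turn.

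\medskip\noindent\textbf{Step 1: $\Delta\le2\sqrt D$.}
Fix $z$, a partition $\mathcal F$ of $\Omega$, a score $S$, and $\delta>0$ with $\alpha+\delta<1$. For each cell $A$ of positive probability, let $s_A$ be the largest $s$ with $P(S\ge s\mid A)\ge\alpha+\delta$. Put $A^+=\{y\in A:S(y)\ge s_A\}$, and note that $P(S>s_A\mid A)<\alpha+\delta$. For $x\in A$ define
\[
e(x)=K\one_{A^+}(x)-P(A^+\mid A).
\]
If $S(x)\le s_A$, then $\hat p\ge K\one_{A^+}(x)\ge\alpha+\delta+e(x)$. Therefore
\begin{equation}\label{eq:upper}
P(\hat p\le\alpha)\le\alpha+\delta+P(|e|\ge\delta).
\end{equation}
Let $\xi_A$ be independent random signs and $f_\xi=\sum_A\xi_A\one_{A^+}$, so that $|f_\xi|\le1$. For $x\in A$,
\begin{equation}\label{eq:signs}
e(x)=E_\xi\big[\xi_A\,(Kf_\xi-E[f_\xi\mid\mathcal F])(x)\big].
\end{equation}
Choose the best partition for each $z$ and average over $z$. Then $E|e|\le D$, and so $\Delta_\alpha\le\delta+D/\delta$. This bound is trivial when $\alpha+\delta\ge1$. Optimizing over $\delta$ proves the claim.

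\medskip\noindent\textbf{Step 2: $\varepsilon\le100\Delta$.}
Define the bilinear forms
\[
\Gamma(f,g)=E[(Kf-f)Kg],\qquad \Lambda(f,g)=E[fKg-gKf]=\Gamma(g,f)-\Gamma(f,g).
\]
Let $a,b\ge0$ be functions of the data with $a+b\le1$. Independently for each $y\in\Omega$, draw a label equal to $2$ with probability $a_y$, to $0$ with probability $b_y$, and to $1$ otherwise. Let $S(y)$ be the label plus an independent uniform variable on $(0,1)$. For fixed $y\ne x$,
\[
\Pr(S(y)>S(x))=\tfrac12+\tfrac12\big[(a_y-a_x)-(b_y-b_x)+a_xb_y-a_yb_x\big].
\]
Summing over $y\in N(x)\setminus\{x\}$ and averaging over the data gives the first identity,
\[
E[R-1]-\frac{n-1}2=\frac n2\big[\Lambda(1,a)-\Lambda(1,b)+\Lambda(a,b)\big].
\]
By \eqref{eq:psi}, the bracket is at most $2\Delta$ in absolute value. With $b=0$ we get
\begin{equation}\label{eq:inv}
|\Lambda(1,a)|=|E[Ka-a]|\le2\Delta\qquad(0\le a\le1).
\end{equation}
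For $0\le a,b\le1/2$ it follows that $|\Lambda(1,a)|,|\Lambda(1,b)|\le\Delta$ and $|\Lambda(a,b)|\le4\Delta$. Writing $f=4a-1$ and $g=4b-1$, we obtain
\begin{equation}\label{eq:anti}
|\Lambda(f,g)|\le72\Delta\qquad(|f|,|g|\le1).
\end{equation}

Now let $b=0$. For distinct $x,y,y'$,
\[
\Pr\big(S(y)>S(x),\,S(y')>S(x)\big)=\frac13+\frac{a_y+a_{y'}-2a_x}6+\frac{a_ya_{y'}}3-\frac{a_x(a_y+a_{y'})}6 .
\]
Indeed, both sides are affine in each of $a_x,a_y,a_{y'}$, and they agree on $\{0,1\}^3$. Sum over ordered pairs of distinct points of $N(x)\setminus\{x\}$, using
\[
\sum_ya_y=nKa(x)-a_x,\qquad \sum_{y\ne y'}a_ya_{y'}=(nKa(x)-a_x)^2-nK(a^2)(x)+a_x^2 .
\]
This gives the second identity,
\[
E[(R-1)(R-2)]-\frac{(n-1)(n-2)}3=\frac13\big[n^2\Gamma(a,a)+n(n-2)\Lambda(1,a)-n\Lambda(1,a^2)\big].
\]
By \eqref{eq:psi}, the left side is at most $n^2\Delta$ in absolute value. Together with \eqref{eq:inv}, this yields $|\Gamma(a,a)|\le5\Delta$. For $f=2a-1$ we get $|\Gamma(f,f)|=|4\Gamma(a,a)-2\Lambda(1,a)|\le24\Delta$. Finally, with $u=(f+g)/2$ and $v=(f-g)/2$,
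\[
\Gamma(f,g)=\Gamma(u,u)-\Gamma(v,v)-\tfrac12\Lambda(f,g).
\]
By \eqref{eq:anti}, $\varepsilon\le(24+24+36)\Delta\le100\Delta$.

\medskip\noindent\textbf{Step 3: The bound \eqref{eq:level}.}
Let $\lambda=\min(\alpha,1-\alpha)/2$ and $j=\lfloor\alpha n\rfloor$. A uniformly random order shows that $\Delta_\alpha\ge-1/n$, so we may assume $\lambda\Delta>6/\sqrt n$. Breaking ties can only decrease $R$. Hence there are a score $S$ without ties and an integer $k\ge1$ such that $F(r)=P(R\le r)$ satisfies $F(k)=k/n+\Delta$.

Let $m=\lceil3\sqrt n/\lambda\rceil$. Then $m<n\Delta$, so $k+m<n$. Define $u$ by
\[
(n-1)u+\lambda(k-1)=j-1-\sqrt{2n}.
\]
The right side lies between $\lambda n$ and $\alpha(n-1)$, so $0\le u\le\alpha\le1-\lambda$.

Independently for each point of $\Omega$, promote it with probability $u$, keep it with probability $\lambda$, and demote it otherwise. Rank the promoted points highest, in random order. Rank the kept points next, in the order of $S$, and the demoted points last, in random order. Let $R'$ be the new rank. If $x$ is promoted or demoted, the law of $R'$ does not depend on $R$. Thus $P(R'\le j\mid R=r)=h_0+\lambda h(r)$, where $h_0$ is a constant and, with independent binomials,
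\[
h(r)=\Pr\big(\mathrm{Bin}(r-1,u+\lambda)+\mathrm{Bin}(n-r,u)\le j-1\big).
\]
If $R$ were uniform then $R'$ would be uniform, as one sees by reordering $n$ fixed points in this way and selecting one of them at random. Summation by parts therefore gives
\[
P(R'\le j)-\frac jn=\lambda\sum_{r=1}^{n-1}\Big(F(r)-\frac rn\Big)\big(h(r)-h(r+1)\big).
\]
The weights $h(r)-h(r+1)$ are nonnegative and sum to at most one. The sum of binomials has mean $(n-1)u+\lambda(r-1)$ and variance at most $n/4$. Chebyshev's inequality gives $h(k)\ge7/8$ and $h(k+m)\le1/8$. So the indices $k\le r<k+m$ carry weight at least $3/4$. On them, monotonicity of $F$ gives $F(r)-r/n\ge\Delta-3/(\lambda\sqrt n)>0$. On the others, $F(r)-r/n\ge-\Delta$ by \eqref{eq:twosided}. Hence
\[
\Delta_\alpha\ge\lambda\Big[\frac34\Big(\Delta-\frac3{\lambda\sqrt n}\Big)-\frac\Delta4\Big]-\frac1n\ge\frac{\lambda\Delta}2-\frac4{\sqrt n}.
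\]

\section{Proof of Lemma \ref{lem:partition}}\label{app:lemma}

Throughout this proof, $f$ and $h$ are arbitrary functions bounded by one.

\medskip\noindent\textbf{Step 1: Reduction to a reversible kernel.}
Let $w(x,y)=[P(x)K(x,y)+P(y)K(y,x)]/2$, with marginal $\mu=(P+PK)/2$. We work on the support $\Omega$ of $\mu$. The remaining points play no role and may be taken as singleton cells. Let $M(x,y)=w(x,y)/\mu(x)$, and take inner products and norms with respect to $\mu$.

The hypothesis with $g=1$ gives $\sum_x|\mu(x)-P(x)|\le\varepsilon/2$. Both $E[hKf]$ and $E[fKh]$ are within $\varepsilon$ of $E[Kh\,Kf]$, and their average is $\langle h,Mf\rangle$. So $\langle h,Mf\rangle$ is within $\varepsilon$ of each of $E[hKf]$ and $E[Kh\,Kf]$. The first comparison gives $E|Mf-Kf|\le3\varepsilon/2$. The second then gives
\begin{equation}\label{eq:idem}
|\langle h,Mf\rangle-\langle Mh,Mf\rangle|\le\varepsilon+3\varepsilon+\varepsilon/2\le5\varepsilon .
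\end{equation}

For $B\subset U\subset\Omega$ define
\[
\partial_UB=\sum_{x\in B,\,y\in U\setminus B}w(x,y),\qquad
\cE_U(g)=\frac12\sum_{x,y\in U}w(x,y)(g(x)-g(y))^2,
\]
and omit the subscript when $U=\Omega$. Taking $h=Mf$ in \eqref{eq:idem} gives $\cE(Mf)\le5\varepsilon$. Apply this to $f=\sum_i\xi_i\one_{A_i}$ and average over independent signs $\xi_i$. We obtain
\begin{equation}\label{eq:budget}
\sum_i\cE(M\one_{A_i})\le5\varepsilon\qquad\text{for any disjoint sets }A_i .
\end{equation}

Fix $\delta=1/32$. We need Cheeger's inequality in the following form. If $\phi\ge0$ on $U$ and $\partial_UB\ge\delta\mu(B)$ for all $B\subset\{x\in U:\phi(x)>0\}$, then
\begin{equation}\label{eq:cheeger}
\sum_{x\in U}\mu(x)\phi(x)^2\le2\delta^{-2}\cE_U(\phi).
\end{equation}
To see this, call the left side $s$. By the Cauchy--Schwarz inequality,
\[
\delta s\le\int_0^\infty\partial_U\{\phi^2>t\}\,dt=\frac12\sum_{x,y\in U}w(x,y)|\phi(x)^2-\phi(y)^2|\le\sqrt{2s\,\cE_U(\phi)} .
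\]

\medskip\noindent\textbf{Step 2: Construction of the partition.}
Start with $U=\Omega$. Among nonempty $B\subset U$ with $\partial_UB\le\delta\mu(B)$, let $A_0$ have the least mass. Such sets exist, since $U$ is one. Then
\begin{equation}\label{eq:expand}
\partial_UB\ge\delta\mu(B)\quad\text{for all }B\subset U\text{ with }\mu(B)<\mu(A_0).
\end{equation}
Let $A\subset U$ minimize
\[
\partial_UA+\tfrac1{16}\,\mu(A\triangle A_0).
\]
Comparison with $A_0$ gives $\partial_UA\le\delta\mu(A_0)$ and $\mu(A\triangle A_0)\le\mu(A_0)/2$. So $A$ is nonempty and $\mu(A)<2\mu(A_0)$. Make $A$ a cell of $\mathcal F$, remove it from $U$, and repeat until $U$ is empty.

\medskip\noindent\textbf{Step 3: Little weight joins different cells.}
We claim that at each stage
\begin{equation}\label{eq:claim}
\partial_UA\le C\,\cE(M\one_A)+\tfrac14\,\partial A .
\end{equation}
If $\partial A\ge\mu(A_0)/8$, then $\partial_UA\le8\delta\,\partial A=\partial A/4$, and the claim holds.

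Otherwise let $g=M\one_A$, so that $\|g-\one_A\|_1=2\partial A$. The set $\{|g-1/2|<1/4\}$ has mass at most $8\partial A<\mu(A_0)$. By \eqref{eq:expand}, we can apply \eqref{eq:cheeger} to $\phi=(1/4-|g-1/2|)_+$, which satisfies $\cE_U(\phi)\le\cE(g)$. Thus the set $W=\{x\in U:|g(x)-1/2|\le1/8\}$ has
\[
\mu(W)\le128\,\delta^{-2}\cE(g).
\]
Let $A'=\{x\in U:g(x)>1/2\}$. If $x\in A'$ and $y\in U\setminus A'$, then either $x\in W$ or $g(x)-g(y)>1/8$. Hence $\partial_UA'\le\mu(W)+64\,\cE(g)$. Also $|g-\one_A|\ge1/2$ on $A\triangle A'$, so $\mu(A\triangle A')\le4\partial A$. The minimality of $A$ gives $\partial_UA\le\partial_UA'+\mu(A\triangle A')/16$, which proves \eqref{eq:claim}.

Let $\beta=\sum_{A\in\mathcal F}\partial A$. The left sides of \eqref{eq:claim} count each unordered pair of cells once, so they sum to $\beta/2$. By \eqref{eq:budget}, $\beta/2\le5C\varepsilon+\beta/4$. Therefore $\beta=O(\varepsilon)$. Here and below the implied constants are universal.

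\medskip\noindent\textbf{Step 4: $Mf$ is nearly constant on cells.}
Let $g=Mf$, and let $m_A$ be a $\mu$-median of $g$ on the cell $A$. The functions $(g-m_A)_\pm\one_A$ have supports of mass at most $\mu(A)/2<\mu(A_0)$. Apply \eqref{eq:cheeger} to both, at the stage when $A$ was removed, and add. This gives
\[
\sum_{x\in A}\mu(x)(g(x)-m_A)^2\le2\delta^{-2}\big(\cE_A(g)+4\,\partial A\big).
\]
Let $Q$ denote conditional expectation given $\mathcal F$ under $\mu$. Summing over cells,
\begin{equation}\label{eq:poincare}
\|Mf-QMf\|_2^2\le2\delta^{-2}(5\varepsilon+4\beta)=O(\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 5: Conclusion.}
By \eqref{eq:idem}, orthogonality, and \eqref{eq:poincare} applied to both $f$ and $h$,
\begin{align*}
\langle h,Mf\rangle&=\langle QMh,QMf\rangle+\langle Mh-QMh,\,Mf-QMf\rangle+O(\varepsilon)\\
&=\langle h,MQMf\rangle+O(\varepsilon).
\end{align*}
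If $|u|\le1$ and $u$ is constant on cells, then $\|Mu-u\|_1\le2\beta$. Using this first for $u=QMf$ and then for $u=Qh$,
\[
\langle h,MQMf\rangle=\langle MQh,f\rangle+O(\varepsilon)=\langle h,Qf\rangle+O(\varepsilon).
\]
Since $h$ is arbitrary, $\|Mf-Qf\|_1=O(\varepsilon)$.

It remains to return to $P$. On a cell $A$, the $\mu$-mean of $f-Qf$ is zero, so
\[
P(A)\,\big|E[f\mid A]-Qf\big|=\Big|\sum_{x\in A}(P(x)-\mu(x))(f-Qf)(x)\Big|.
\]
Summing over cells gives $E|E[f\mid\mathcal F]-Qf|\le\varepsilon$. As $P\le2\mu$ and $E|Kf-Mf|\le3\varepsilon/2$, the triangle inequality completes the proof.

\section{Proof of Theorem \ref{thm:group}}

Write $K=K_\Pi$ and use the standard inner product on $\mathbb R^G$. Call a matrix \emph{invariant} if its $(x,y)$ entry depends only on $x^{-1}y$. Sharpness follows from parts 1 and 2 of Proposition \ref{prop:ex}.

\medskip\noindent\textbf{Step 1: $\Delta\le2d^{2/3}$.}
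In \eqref{eq:upper}, take for $\mathcal F$ the left cosets of a nearest subgroup $H$. Then $E[\,\cdot\mid\mathcal F]=K_H$. By \eqref{eq:signs} and Jensen's inequality, $Ee^2\le d^2$. Hence $\Delta\le\delta+d^2/\delta^2$ for all $\delta>0$, which gives the claim.

\medskip\noindent\textbf{Step 2: $\kappa\le200\Delta$.}
This step follows \citet{conlon}. Grothendieck's inequality, with the constant of \citet{krivine}, implies that for any real matrix $A$ and unit vectors $u_x,v_y$,
\[
\Big|\sum_{x,y}A(x,y)\langle u_x,v_y\rangle\Big|\le2\max_{|f|,|g|\le1}\langle f,Ag\rangle .
\]
For $A=K^*K-K$ the right side is $2|G|\varepsilon$. Given unit vectors $u,v\in\mathbb R^G$, put $u_x=(u(gx))_{g\in G}$ and $v_y=(v(gy))_{g\in G}$. Since $A$ is invariant, the left side is $|G|\,|\langle u,Av\rangle|$. So $\kappa\le2\varepsilon\le200\Delta$.

\medskip
It remains to show that $d\le C\kappa$. Since $d\le2$, we may assume $\kappa<1/4000$.

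\medskip\noindent\textbf{Step 3: A projection with nearly constant nonzero entries.}
Let $M=K^*K$. Then $M(x,y)=m(x^{-1}y)$ for a symmetric probability $m$ on $G$. The identity $M^2-M=(M-K^*)M+K^*(M-K)$ gives $\|M^2-M\|\le2\kappa$. The eigenvalues of $M$ lie in $[0,1]$, so each is within $4\kappa$ of $0$ or $1$. Let $Q$ be the spectral projection for the eigenvalues above $1/2$. It is invariant, being a polynomial in $M$, and $\|M-Q\|\le4\kappa$.

Let $r\ge1$ be the rank of $Q$. Put $\nu=|G|/r$ and write $Q(x,y)=q(x^{-1}y)/\nu$. Taking the traces of $Q$, $Q^2$ and $MQ$ gives
\begin{equation}\label{eq:traces}
q(\mathbb I)=1,\qquad\sum_gq(g)^2=\nu,\qquad\sum_gm(g)q(g)\ge1-4\kappa .
\end{equation}
The matrix $\nu Q$ is a Gram matrix of unit vectors. So $|q|\le1$, and $\ell(g)=\sqrt{1-q(g)}$ satisfies $\ell(gh)\le\ell(g)+\ell(h)$ and $\ell(g^{-1})=\ell(g)$.

By the Schur product theorem, $W(x,y)=q(x^{-1}y)^2$ is positive semidefinite. Since $I-Q\preceq2(I-M)$, we have $\operatorname{tr}W(I-Q)\le2\operatorname{tr}W(I-M)$. Dividing by $|G|$, and using \eqref{eq:traces} and Jensen's inequality,
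\begin{equation}\label{eq:cubic}
\frac1\nu\sum_gq(g)^2(1-q(g))\le2\Big(1-\sum_gm(g)q(g)^2\Big)\le16\kappa .
\end{equation}

\medskip\noindent\textbf{Step 4: The subgroup.}
Let $B=\{\ell\le0.1\}$. By \eqref{eq:cubic}, $\sum_{g\notin B}q(g)^2\le1600\kappa\nu\le\nu/2$. Hence $|B|\ge\nu/2$.

Suppose that $1/4\le\ell(g)\le1/2$ for some $g$. On $gB$ we then have $0.15\le\ell\le0.6$, and so $q^2(1-q)\ge0.64^2\cdot0.15^2>0.009$. The left side of \eqref{eq:cubic} would exceed $0.0045>16\kappa$, which is a contradiction. Thus $\ell$ takes no value in $[1/4,1/2]$. By subadditivity, $H=\{\ell<1/4\}$ is a subgroup.

On $H$ we have $q>15/16$, and off $H$ we have $1-q>1/4$. So \eqref{eq:traces} gives
\[
|H|<2\nu,\qquad m(G\setminus H)\le16\kappa .
\]

\medskip\noindent\textbf{Step 5: Closeness in spectral norm.}
Let $M'$ be the invariant matrix of $m$ conditioned on $H$. It is symmetric, and $\|M-M'\|\le32\kappa$. Hence $\|M'-Q\|\le36\kappa$. By Weyl's inequality, $M'$ has $r$ eigenvalues within $36\kappa$ of $1$, and the rest are within $36\kappa$ of $0$.

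Now $M'$ consists of $|G|/|H|$ identical diagonal blocks, one for each left coset of $H$. Each block thus has $r|H|/|G|=|H|/\nu<2$ eigenvalues near $1$. The only such eigenvalue is therefore that of the constant vector. It follows that $\|M'-K_H\|\le36\kappa$, and
\[
d\le\|K-M\|+\|M-M'\|+\|M'-K_H\|\le69\kappa .
\]

\section{Proof of Proposition \ref{prop:ex}}

Let $H_0$ be the group of cyclic shifts, and identify each of its left cosets with $\mathbb Z/T\mathbb Z$.

\medskip\noindent\textbf{Proof of the first claim.}
The function equal to $\cos(2\pi j/T)$ at $j\in H_0$ and to zero off $H_0$ is an eigenvector of $K_\Pi$. Its eigenvalue is $-(2/n)\sum_{j=1}^L\cos(2\pi j/T)\le-L/T$. Every $K_H$ is positive semidefinite, so $d\ge L/T$. The lower bound on $\Delta$ follows from Theorem \ref{thm:group}. If $R\le k$, then the rank among all shifts is at most $k+2L$. This has probability at most $(k+2L)/T\le k/n+2L/T$.

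\medskip\noindent\textbf{Proof of the second claim.}
On each coset of $H_0$, the difference property gives $K_\Pi^*K_\Pi=n^{-2}(qI+\one\one^\top)$. So $\|K_\Pi-K_{H_0}\|=\sqrt q/n\le n^{-1/2}$, and the upper bound follows from Theorem \ref{thm:group}.

For the lower bound we construct a random score on each coset. There, each point lies in $n$ lists, and any two lists meet in exactly one point. Let $m=\lfloor n^{2/3}/4\rfloor$ and $\theta=m/n$. Let $B$ contain each point independently with probability $\theta$. Let $A$ be the set of points that lie in at most $m$ of the lists $N(x)$, $x\in B$. Give score $2$ to $A$, score $1$ to $B\setminus A$, and score $0$ to all other points. As $n\to\infty$,
\[
a:=\Pr(\mathrm{Bin}(n,\theta)\le m)\to\tfrac12,\qquad
\zeta:=\Pr(\mathrm{Bin}(n-1,\theta)=m)\sim(2\pi m)^{-1/2}.
\]
In particular, $\zeta\to0$ and $\zeta/\theta\to8/\sqrt{2\pi}>3$.

Fix $x$ and condition on whether $x\in B$. The events $\{y\in A\}$, $y\in N(x)$, are then independent, because no other list contains two points of $N(x)$. Their common probability is $a-(1-\theta)\zeta$ if $x\in B$, and $a+\theta\zeta$ otherwise. Since $n\theta^2$ is of order $n^{1/3}$, Hoeffding's inequality shows that the following hold outside an event of probability $o(\theta)$: the fraction $|N(x)\cap A|/n$ exceeds this common probability by at most $\theta/20$, and $|N(x)\cap B|/n\le2\theta$.

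If $x\in A$, then $\hat p=|N(x)\cap A|/n$. If $x\in B$, then $\hat p\le(|N(x)\cap A|+|N(x)\cap B|)/n$. For large $n$ and outside the exceptional event, both cases give $\hat p\le\alpha:=a+\theta/10$. Since $x\in N(x)$, we have $\Pr(x\in A\cup B)=a+\theta(1/2+o(1))$. Therefore
\[
\Delta\ge(2/5-o(1))\,\theta=(1/10-o(1))\,n^{-1/3}.
\]

\medskip\noindent\textbf{Proof of the third claim.}
Let $H_1$ be the group that rearranges the $J$ fixed blocks. Every element of $\Pi=H_0H_1$ has $|H_0\cap H_1|$ factorizations, so $K_\Pi=K_{H_0}K_{H_1}$. Let $O=\{(t,t+b/2):t\in\mathbb Z/T\mathbb Z\}$. Define the unit vector $F(x)=T^{-1/2}\one_{xO}\in\mathbb R^{T\times T}$, and let $K_\Pi$ act on $F$ coordinatewise.

Let $p_s$ be the probability that $\pi(t+b/2)-\pi(t)=s$ modulo $T$, for uniform $t$ and uniform $\pi\in H_1$. Averaging over shifts spreads the weight evenly over pairs with a given lag. So for every $x$,
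\[
\langle F(x),K_\Pi F(x)\rangle=p_{b/2},\qquad\|K_\Pi F(x)\|^2=\sum_sp_s^2 .
\]
Half of the pairs in $O$ lie within a block and keep their lag. For the other half, the new lag is uniform on the $J-1$ values $b/2+ib$, $0\le i\le J-2$. Hence $p_{b/2}=J/(2(J-1))$, and $J-2$ other lags have probability $1/(2(J-1))$ each. Averaging over $x$,
\[
\kappa\ge p_{b/2}-\sum_sp_s^2=\frac{J-2}{4(J-1)}\ge\frac18 .
\]

\section{Proof of Theorem \ref{thm:block}}

Let $H$ be a nearest subgroup and $\Pi'=\Pi\cap H$. By \eqref{eq:inside}, $\|K_{\Pi'}-K_H\|\le3d$ and $\bar b(\Pi')\le\bar b(\Pi)/(1-d)$. Since $K_{\Pi'}K_H=K_HK_{\Pi'}=K_H$, every $f$ satisfies
\[
\langle f,(I-K_{\Pi'})f\rangle\ge(1-3d)\langle f,(I-K_H)f\rangle .
\]
Apply this to each coordinate of $F(x)=\one_{x\cL}$ and sum. We have $\langle F(x),F(x)-F(x\pi)\rangle=|\pi\cL\setminus\cL|$, so
\[
\bar b(H)\le\frac{\bar b(\Pi')}{1-3d}\le\frac{\bar b(\Pi)}{1-4d}.
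\]

We finish with a majority argument of a kind familiar from work on almost invariant sets \citep{bpp}. For a pair $(s,t)$, let $\omega(s,t)$ be the fraction of $h\in H$ with $(s,t)\in h\cL$. On each $H$-orbit $O$ of pairs, $\omega$ equals the constant $\omega_O=|O\cap\cL|/|O|$. Its row and column sums are at most one, and its diagonal is zero. Hence $\cL'=\{\omega>1/2\}$ is a block structure preserved by $H$. Moreover,
\[
|\cL\triangle\cL'|=\sum_O|O|\min(\omega_O,1-\omega_O)\le2\sum_O|O|\,\omega_O(1-\omega_O)=2\sum_{(s,t)\in\cL}(1-\omega(s,t))=2\,\bar b(H).
\]
The last assertion of the theorem follows from \eqref{eq:inside} and Theorem \ref{thm:group}.

\section{Proof of Proposition \ref{prop:ar}}

Normalize the variance to one. The covariance matrix $\Sigma$ then has norm at most $s=(1+|\rho|)/(1-|\rho|)$. Put $\gamma=|\rho|-\rho^2$, $v=2s^2/\gamma$ and $\sigma=100v$. Let
\[
S_0(Z)=\operatorname{sign}(\rho)\sum_{t<T}Z_tZ_{t+1},\qquad W_\pi=S_0(Z)-S_0(Z^\pi).
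\]
Let $k$ be the number of unordered neighboring pairs that $\pi$ separates. Then $k\ge1$ unless $\pi$ is the identity or the reversal, and in those two cases $W_\pi=0$. The $k$ pairs that replace the separated ones have lag at least two, so $m_\pi:=EW_\pi\ge k\gamma$. Also $W_\pi=Z^\top AZ$ with $A$ symmetric and $\|A\|_F^2=k$. Hence
\[
\operatorname{Var}W_\pi=2\operatorname{tr}\big((A\Sigma)^2\big)\le2ks^2\le v\,m_\pi .
\]

Let $\chi(w)=\Phi(w/\sigma)-1/2$, where $\Phi$ is the standard normal distribution function, and suppose that $k\ge1$. If $m_\pi\le\sigma$, then $\chi(m_\pi)\ge m_\pi/(3\sigma)$ by concavity. Since $|\chi''|\le1/(4\sigma^2)$, Taylor's theorem gives
\[
E\chi(W_\pi)\ge\frac{m_\pi}{3\sigma}-\frac{v\,m_\pi}{8\sigma^2}\ge\frac\gamma{4\sigma}.
\]
If $m_\pi>\sigma$, Chebyshev's inequality gives $P(W_\pi<m_\pi/2)\le0.04$. Then
\[
E\chi(W_\pi)\ge0.96\,(\Phi(1/2)-1/2)-0.02>0.1>\frac\gamma{4\sigma}.
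\]

Now add independent $N(0,\sigma^2/2)$ noise to $S_0$ at each point of $\Omega$. For the resulting score, $P(S(Z^\pi)>S(Z))=1/2-E\chi(W_\pi)$ whenever $\pi\ne\mathbb I$. By \eqref{eq:psi},
\[
(n-1)\Delta\ge\frac{n-1}2-E[R-1]=\sum_{\pi\in\Pi\setminus\{\mathbb I\}}E\chi(W_\pi)\ge(n-2)\frac\gamma{4\sigma}.
\]
The claim follows with $c_\rho=\gamma/(8\sigma)$.

\end{document}
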